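# Bayes by Backprop with Persistent Noise Samples the Posterior of a Two-layer Neural Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayes by Backprop draws new Gaussian variables at every step. We ask what it computes when they are kept and refreshed slowly, at a rate $\kappa$, in a two-layer network of width $N$ with Kullback–Leibler (KL) weight $1/N$. We prove a law of large numbers for every $\kappa\in[0,\infty]$; the known variational limit is the case $\kappa=\infty$. Our main result is that, when $\kappa$ is the precision of the prior, the same parameter updates sample the posterior itself. The error bound is uniform in time and width, and one new Gaussian vector per step suffices. With variances held at their prior value, the long-time error vanishes with the learning rate. With trained variances, an error $O(1/d)$ remains in dimension $d$, and no other arrangement of the noise improves this order. Finally, for weak signals, $\kappa$ moves the predictor from neural tangent kernel regression, through Gaussian process regression, to regression on $d$ features.

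## 1. Introduction

Variational inference (VI) trains a Bayesian neural network (BNN) by fitting a simple distribution to the posterior of its weights. In *Bayes by Backprop* (Blundell et al., 2015), each weight is a mean plus a scaled Gaussian variable, and stochastic gradient descent (SGD) acts on the means and scales. The method is convenient, but its output is confined to a Gaussian family.

Descours et al. (2023) analysed this procedure for wide two-layer networks. They found that the $N$ Gaussian vectors used at each step can be replaced by two vectors shared by all neurons. The resulting scheme, *Minimal VI*, has the same mean-field limit.

There is a second way to save Gaussian vectors: share them across steps. Each neuron keeps its own vector, and only a few vectors are refreshed at each step. **What does Bayes by Backprop compute when its noise is recycled in this way?**

The parameters now become correlated with the noise, so the gradients are biased. We show that at one particular refresh rate, this bias cancels the error of the variational approximation. Our contributions are as follows.

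- We identify the mean-field limit for every refresh rate (Theorem 2). Fast refreshment gives the equation of Descours et al. (2023).
- When the noise forgets its past at the rate at which the KL term shrinks the means, the network evaluated by the algorithm is close in law to a posterior sample (Theorem 3). The bound is non-asymptotic, and its constants depend on neither width, dimension nor time. It is accurate enough to recover the posterior fluctuations of size $N^{-1/2}$ (Corollary 4).
- Training the variances costs $O(1/d)$. We prove a matching lower bound, valid for every joint law of the Gaussian vectors (Proposition 5).
- For weak signals, we compute the limiting predictor at every rate (Theorem 6). It follows that no other rate recovers the posterior (Corollary 7).

Section 2 defines the algorithm. Sections 3, 4 and 5 treat the law of large numbers, the matched rate and the other rates. Section 6 works out a toy model. The proofs are in the appendices.

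**Related works.** The weight $1/N$ was proposed by Huix et al. (2022). The law of large numbers and central limit theorem of Descours et al. (2023, 2024) assume noise that is independent across steps. They describe bounded time intervals and make no comparison with the posterior.

The closest earlier link between VI and sampling is that of Domke (2017). He interpolates between stochastic VI and Langevin dynamics by changing the objective and adding noise to the variational parameters. Hoffman and Ma (2020) view black-box VI as an approximation of Langevin dynamics. Here the update rule is unchanged, and only the time correlation of its noise varies. Frozen noise appears in anchored ensembles (Pearce et al., 2020) and in VI with a deterministic objective (Giordano et al., 2024). Autoregressive refreshment of auxiliary Gaussians is used in pseudo-marginal methods (Deligiannidis et al., 2018).

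Our proof compares the algorithm with a Langevin diffusion by subtracting an Ornstein–Uhlenbeck (OU) process, a classical device (see Da Prato and Debussche, 2003). Langevin training with explicitly injected noise (Welling and Teh, 2011) is well understood in the mean-field regime (Chizat, 2022; Nitanda et al., 2022; Chen et al., 2022; Suzuki et al., 2023). From this theory we use the logarithmic Sobolev inequality of Chewi et al. (2024). Avidan et al. (2023) showed that a two-time tangent kernel of Langevin dynamics integrates to the Gaussian process kernel. That identity is the matched case of our formula (8).

To our knowledge, it has not been observed that Bayes by Backprop becomes a posterior sampler when its noise persists.

## 2. Variational inference in BNN: notations and SGD with persistent noise

### 2.1 The posterior and the Evidence Lower Bound

For $\boldsymbol w=(w^1,\dots,w^N)\in(\mathbf R^d)^N$, the network is
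$$f_{\boldsymbol w}(x)=\frac1N\sum_{i=1}^N s(w^i,x).$$
Let $\pi$ be the law of the data, possibly the empirical law of a training set. Each neuron has prior $P_0=\mathcal N(0,\sigma_0^2I_d)$, with precision $a=\sigma_0^{-2}$. A nonzero prior mean can be absorbed into $s$. We write $\gamma=\mathcal N(0,I_d)$.

A neuron with parameter $\theta=(m,\rho)\in\mathbf R^{d+1}$ has variational law $q_\theta=\mathcal N(m,g(\rho)^2I_d)$, where $g(\rho)=\log(1+e^\rho)$. Set $\rho_*=g^{-1}(\sigma_0)$ and $\phi(\theta,z,x)=s(m+g(\rho)z,x)$. Then
$$\nabla_\theta \mathrm{KL}(q_\theta|P_0)=\big(am,\;d\,\ell(\rho)\big),\qquad \ell=g'\cdot(ag-1/g).$$
The function $\ell$ is globally Lipschitz, since $g'$, $gg''$, $g'/g$ and $g''/g$ are bounded.

For $q=\bigotimes_i q_{\theta^i}$, the regularized Evidence Lower Bound is
$$-\frac12\,\mathbf E_q\!\int(f_{\boldsymbol w}(x)-y)^2\,\mathrm d\pi-\frac1N\mathrm{KL}(q|P_0^{\otimes N}).$$
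Up to a constant, it equals $-\mathrm{KL}(q|\Pi^N)/N$, where
$$\Pi^N(\mathrm d\boldsymbol w)\propto\exp\Big(-\frac N2\int(f_{\boldsymbol w}(x)-y)^2\,\mathrm d\pi\Big)P_0^{\otimes N}(\mathrm d\boldsymbol w).\tag{1}$$
Thus $\Pi^N$ is the tempered posterior that VI tries to approximate. We call it the posterior.

### 2.2 Bayes by Backprop with persistent noise

Let $\eta>0$ be the learning rate and $h=\eta/N$. Given Gaussian vectors $Z_k^i$, put
$$w_k^i=m_k^i+g(\rho_k^i)Z_k^i,\qquad r_k=f_{\boldsymbol w_k}(x_k)-y_k.$$
The Bayes-by-Backprop update with one Monte Carlo sample is
$$\begin{aligned}
m_{k+1}^i&=m_k^i-h\big[r_k\nabla s(w_k^i,x_k)+a\,m_k^i\big],\\
\rho_{k+1}^i&=\rho_k^i-h\big[r_k\,g'(\rho_k^i)\,Z_k^i\cdot\nabla s(w_k^i,x_k)+d\,\ell(\rho_k^i)\big].
\end{aligned}\tag{2}$$
We refer to (2) as the case of *trained variances*. We also consider *fixed variances*, where the second line is replaced by $\rho_k^i\equiv\rho_*$. To state both cases together, set
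$$\iota=1/d\ \text{ for trained variances},\qquad \iota=0\ \text{ for fixed variances}.$$

**Persistent noise.** Choose a divisor $b$ of $N$ and a rate $\kappa\in[0,\infty]$. Split the neurons into $n=N/b$ blocks $I_0,\dots,I_{n-1}$ of size $b$, and set $\delta=nh=\eta/b$. The $Z_0^i$ are i.i.d. with law $\gamma$. For $k\ge1$,
$$Z_k^i=\begin{cases}e^{-\kappa\delta}Z_{k-1}^i+\sqrt{1-e^{-2\kappa\delta}}\;\xi_k^i,& i\in I_{k\bmod n},\\[2pt] Z_{k-1}^i,&\text{otherwise},\end{cases}\tag{3}$$
where the $\xi_k^i$ are new independent vectors with law $\gamma$.

Each step draws $b$ Gaussian vectors, and the $N$ current vectors must be stored. At every step these are i.i.d. with law $\gamma$. The usual algorithm is the case $b=N$, $\kappa=\infty$.

## 3. Law of large numbers for every refresh rate

**Assumptions and notations.** Fix $S\ge1$ and an integer $p\ge1$.

- **A1.** We have $s(w,x)=\psi(A_xw,x)$, where $A_x$ is a $p\times d$ matrix of operator norm at most $1$. The function $\psi(\cdot,x)$ is $\mathcal C^3$, and its derivatives of orders $0$ to $3$ are bounded by $S$. Both are measurable in $x$.
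- **A2.** The pairs $(x_k,y_k)$ are i.i.d. with law $\pi$, and $|y_k|\le S$.
- **A3.** The $\theta_0^i$ are i.i.d. with a law $\mu_0$, and $|m_0^i|+|\rho_0^i-\rho_*|\le S$. The initial parameters, the data and the noise are independent.
- **A4.** Let $c_0=\min(1,\sigma_0^2,1/\mathrm{Lip}(\ell))$. We have $h\le c_0/d$ for trained variances, and $h\le c_0$ for fixed variances.

The usual neuron $\psi(w\cdot x)$ with $|x|\le1$ has $p=1$, and a bounded trainable output weight gives $p=2$. Taking $p=d$ covers all activations of Descours et al. (2023). Unless stated otherwise, **the constants $C,c>0$ depend only on $S$, $p$ and $\sigma_0$.**

**Lemma 1 (Bounds on the parameters).** *Assume A1–A4, and run (2) with standard Gaussian vectors $Z_k^i$ having any joint law. Let $\beta\le2S^2$ be an almost sure bound on all the $|r_k|\sup|\nabla\psi|$. Then, for all $i$, $k$ and $q\ge1$,*
$$|m_k^i|\le|m_0^i|+\sigma_0^2\beta,\qquad \|\rho_k^i-\rho_*\|_{L^q}\le C_q\big(e^{-ckh}+\beta\iota\big).$$
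*The term $e^{-ckh}$ is absent if $\rho_0^i=\rho_*$.*

For a function $f$ with $|f|\le S$, define
$$V(\theta,z,f)=\int(f(x)-y)\nabla_\theta\phi(\theta,z,x)\,\mathrm d\pi+\nabla_\theta\mathrm{KL}(q_\theta|P_0).$$
For fixed variances, its last coordinate is set to zero.

For $\kappa<\infty$, let $z$ be the stationary OU process with covariance $e^{-\kappa|t-u|}I_d$, independent of $\bar\theta_0\sim\mu_0$. The limit equation is
$$\frac{\mathrm d}{\mathrm dt}\bar\theta_t=-V(\bar\theta_t,z_t,\bar f_t),\qquad \bar f_t(x)=\mathbf E\,\phi(\bar\theta_t,z_t,x).\tag{4}$$
For $\kappa=\infty$, we replace $V$ and $\phi$ in (4) by their averages over $z\sim\gamma$.

**Theorem 2.** *Assume A1–A3. For each $\kappa\in[0,\infty]$, equation (4) has a unique solution. Fix $d$, let $N\to\infty$ with $\delta\to0$, and run (2)–(3) at rates $\kappa_N\to\kappa$. Then, for all $t\ge0$ and $x$, with $k=\lfloor t/h\rfloor$,*
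$$\mathbf E\,\mathsf W_1\Big(\frac1N\sum_i\delta_{\theta_k^i},\,\mathrm{Law}(\bar\theta_t)\Big)+\mathbf E\big|f_{\boldsymbol w_k}(x)-\bar f_t(x)\big|\longrightarrow0.$$

Here $\mathsf W_q$ is the Wasserstein distance. The proof, in Appendix A, is a coupling argument. The Lipschitz constant of $V$ grows like $|z|^2$, so we use Osgood's lemma in place of Gronwall's.

For $\kappa=\infty$ and trained variances, the chain rule shows that $t\mapsto\mathrm{Law}(\bar\theta_{\eta t})$ solves the limit equation of Descours et al. (2023). Hence redrawing $b_N$ vectors per step gives their limit whenever $b_N\to\infty$, however slowly. For finite $\kappa$, the noise remains in the limit equation.

## 4. The matched rate samples the posterior

We call $\kappa=a$ the *matched rate*. Between two refreshments of a neuron, the KL term multiplies its mean by $(1-ah)^n\approx e^{-a\delta}$. At the matched rate, (3) multiplies the old noise by the same factor.

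To see the effect, take fixed variances and continuous time. Set
$$F_i(\boldsymbol w)=\int(f_{\boldsymbol w}(x)-y)\nabla s(w^i,x)\,\mathrm d\pi.$$
The means follow $\mathrm d\boldsymbol m=-(F(\boldsymbol w)+a\boldsymbol m)\mathrm dt$, and the noise follows $\mathrm d\boldsymbol z=-\kappa\boldsymbol z\,\mathrm dt+\sqrt{2\kappa}\,\mathrm d\boldsymbol B$. Therefore $\boldsymbol w=\boldsymbol m+\sigma_0\boldsymbol z$ satisfies
$$\mathrm d\boldsymbol w=-(F(\boldsymbol w)+a\boldsymbol w)\,\mathrm dt+(a-\kappa)\sigma_0\boldsymbol z\,\mathrm dt+\sigma_0\sqrt{2\kappa}\,\mathrm d\boldsymbol B.$$
At $\kappa=a$, this is the Langevin diffusion with invariant law $\Pi^N$:
$$\mathrm d\boldsymbol X=-(F(\boldsymbol X)+a\boldsymbol X)\,\mathrm dt+\sqrt2\,\mathrm d\boldsymbol B.\tag{5}$$

The algorithm differs from (5) in three ways. It sees one datum at a time, most of its noise is out of date, and its variances move. Our main result controls these effects for all times.

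**Theorem 3.** *Assume A1–A4. For every $N,d,b,\kappa$ and $k\ge0$, there is a coupling of $\boldsymbol w_k$ with $\boldsymbol w^*\sim\Pi^N$ such that*
$$\sup_x\big\|f_{\boldsymbol w_k}(x)-f_{\boldsymbol w^*}(x)\big\|_{L^2}\le C\Big(e^{-c\eta k/N}+\sqrt{\frac\eta N}+\frac\eta b+|\kappa\sigma_0^2-1|+\iota\Big).\tag{6}$$

There is no smallness assumption on the signal, and the posterior need not be log-concave. The sample is the running vector $\boldsymbol w_k$: a new draw from $\bigotimes_iq_{\theta_k^i}$ would discard the correlation on which the result rests.

The proof is in Appendix B. We compare the algorithm with (5) on time windows of fixed length, and the contraction of (5) prevents the errors from accumulating. The noise is out of date by $\sqrt\delta$ in each coordinate, but a cancellation reduces its effect to $O(\delta)$.

Let $\nu_*$ be the unique minimizer of
$$\mathscr F(\nu)=\frac12\int\big(\langle s(\cdot,x),\nu\rangle-y\big)^2\mathrm d\pi+\mathrm{KL}(\nu|P_0),\tag{7}$$
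and put $f_*(x)=\langle s(\cdot,x),\nu_*\rangle$. Under $\Pi^N$, the prediction $f_{\boldsymbol w}(x)$ is within $CN^{-1/2}$ of $f_*(x)$ in $L^2$ (Appendix B.4).

**Corollary 4.** *Assume A1–A4 and $\kappa=a$.*

1. *For every $\mu_0$, the solution of (4) satisfies $\sup_x|\bar f_t(x)-f_*(x)|\le C(e^{-ct}+\iota)$.*
2. *Let $N\to\infty$ with $\eta\to0$, $\sqrt N(\eta/b+\iota)\to0$ and $kh/\log N\to\infty$. Then the $\mathsf W_2$ distance between the laws of $\sqrt N(f_{\boldsymbol w_k}(x)-f_*(x))$ and $\sqrt N(f_{\boldsymbol w^*}(x)-f_*(x))$ tends to zero, uniformly in $x$.*

For example, fixed variances, $b=1$ and $\eta=o(N^{-1/2})$ give the posterior fluctuations with one new Gaussian vector per step. The same holds for trained variances when $d\gg\sqrt N$ and $p$ is fixed.

The next result shows that the term $1/d$ cannot be removed by a better choice of noise. Let $e_1,e_2$ be the first two basis vectors of $\mathbf R^d$.

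**Proposition 5 (Optimality of $1/d$).** *There are a function $\psi\in\mathcal C_b^\infty(\mathbf R)$, a label $y$ and $c>0$, depending only on $\sigma_0$, with the following property. Let $d\ge2$, $s(w,x)=\psi(w\cdot x)$ and $\pi=\delta_{(e_1,y)}$. Under A4, run (2) with trained variances from $\theta_0^i=(0,\rho_*)$, using standard Gaussian vectors $Z_k^i$ with any joint law. Then, for all $N$ and $k\ge1/h$,*
$$\Big|\mathbf Ef_{\boldsymbol w_k}(e_2)-\int f_{\boldsymbol w}(e_2)\,\Pi^N(\mathrm d\boldsymbol w)\Big|\ge\frac cd.$$

The proof is in Appendix C. The obstruction is that a neuron has a single variance, so an observation in one direction changes its predictions in the others.

## 5. The other rates: from the tangent kernel to variational inference

Let $f^0(x)=\langle s(\cdot,x),P_0\rangle$ and $\bar y(x)=\mathbf E_\pi[y\,|\,x]$. Write the Hermite expansion
$$s(\sigma_0z,x)=\sum_{j\ge0}s_j(z,x),$$
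where $s_j$ is the component of degree $j$. Put $K^{(j)}(x,x')=\langle s_j(\cdot,x)s_j(\cdot,x'),\gamma\rangle$, and define
$$K_\kappa=\sum_{j\ge1}\frac{j}{1+(j-1)\kappa\sigma_0^2}\,K^{(j)},\qquad K_\infty=K^{(1)}.\tag{8}$$
We use the same letter for the associated operator on $L^2(\pi)$.

**Theorem 6.** *Assume A1–A2, and start (4) at $(0,\rho_*)$. Put $\varepsilon=\|\bar y-f^0\|_{L^2(\pi)}$. If $\varepsilon+\iota\le c$, then for all $\kappa\in[0,\infty]$, $t\ge0$ and $x$,*
$$\Big|\bar f_t(x)-f^0(x)-\int K_\kappa(x,x')\big[(I+K_\kappa)^{-1}(\bar y-f^0)\big](x')\,\pi(\mathrm dx')\Big|\le C\varepsilon\,(e^{-at}+\varepsilon+\iota).$$

The proof is in Appendix D. To first order in the signal, the algorithm performs kernel ridge regression, and the refresh rate selects the kernel. In the following table, expectations are under $P_0$.

| Noise | $K_\kappa(x,x')$ | Method |
|---|---|---|
| Frozen, $\kappa=0$ | $\sigma_0^2\,\mathbf E[\nabla s(w,x)\cdot\nabla s(w,x')]$ | Neural tangent kernel regression |
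| Matched, $\kappa=a$ | $\mathrm{Cov}(s(w,x),s(w,x'))$ | Gaussian process regression |
| Fresh, $\kappa=\infty$ | $\sigma_0^2\,\mathbf E[\nabla s(w,x)]\cdot\mathbf E[\nabla s(w,x')]$ | Regression on $d$ features |

**Corollary 7.** *Let $s(w,x)=\tanh(w\cdot x)$ and $\pi=\delta_{(e_1,\varepsilon)}$ with $\varepsilon>0$, and start (4) at $(0,\rho_*)$. For each $\kappa\ne a$ there is $c_\kappa>0$, independent of $d$, such that $\varepsilon+\iota\le c_\kappa$ implies*
$$\liminf_{t\to\infty}|\bar f_t(e_1)-f_*(e_1)|\ge c_\kappa\varepsilon.$$

*Proof.* Here $f^0=0$. The number $\lambda_\kappa=K_\kappa(e_1,e_1)$ does not depend on $d$. It is strictly decreasing in $\kappa$, because $\tanh$ is not affine. By Theorem 6, for large $t$,
$$\bar f_t(e_1)=\frac{\varepsilon\lambda_\kappa}{1+\lambda_\kappa}+O(\varepsilon^2+\varepsilon\iota).$$
The same formula with $\kappa=a$ and fixed variances, together with Corollary 4, gives $f_*(e_1)=\varepsilon\lambda_a/(1+\lambda_a)+O(\varepsilon^2)$. Subtracting proves the claim. ∎

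## 6. A toy model

The difference between fresh and matched noise can be large for strong signals. Let $x^1,x^2,x^3$ be unit vectors with zero sum, and set
$$H(w)=\frac13\sum_j\tanh(w\cdot x^j),\qquad \alpha=\langle H^2,P_0\rangle>0.$$
The number $\alpha$ does not depend on $d\ge2$. For $\Lambda>0$, take $s(w,x)=\Lambda\tanh(w\cdot x)$. Let $x$ be uniform on the three points, each with label $y=\Lambda\alpha$. We start at the prior.

**Fresh noise.** The point $(0,\rho_*)$ is stationary for (4) with $\kappa=\infty$. Indeed, the predictor and the drift of $\rho$ vanish by oddness, and the drift of $m$ is proportional to $\sum_jx^j=0$. All three schemes of Descours et al. (2023) therefore have limiting predictor $0$ at every time. Their relative error is $1$.

**Matched noise.** The probability measure $(1+H)P_0$ fits the three labels exactly, by symmetry. Its KL divergence from $P_0$ is at most $\log2$. Thus $\mathscr F(\nu_*)\le\log2$, and Corollary 4 gives
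$$\limsup_{t\to\infty}\frac{\|\bar f_t-y\|_{L^2(\pi)}}{\|y\|_{L^2(\pi)}}\le\frac{\sqrt{2\log2}+C_\Lambda\iota}{\Lambda\alpha}.$$
This is arbitrarily small if we take $\Lambda$ large and then, for trained variances, $d$ large.

## 7. Conclusion

The time correlation of the reparametrization noise determines which inference Bayes by Backprop performs. Fresh noise gives VI. Noise refreshed at the precision of the prior gives the posterior, up to a discretization error and, if the variances are trained, an unavoidable error of order $1/d$.

The results concern bounded smooth activations, the tempered posterior (1), and one variance per neuron. The constants are independent of $N$ and $d$, but deteriorate quickly with $S$ and $\sigma_0$. We make no claim about practical running times, or about families with one variance per weight.

## Appendix A. Proofs of Lemma 1 and Theorem 2

Throughout the appendices, $u(t)$ denotes the term of index $\lfloor t/h\rfloor$ of a sequence $(u_k)$.

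### A.1 Proof of Lemma 1

We omit the index $i$. The first bound follows from $|m_{k+1}|\le(1-ah)|m_k|+h\beta$. The second is trivial for fixed variances.

For trained variances, put $v=\rho-\rho_*$. The restoring force $\ell$ stays bounded as $v\to-\infty$, so we use the Lyapunov function
$$D(v)=v\quad(v\ge0),\qquad D(v)=e^{-v}-1\quad(v<0).$$
Note that $|v|\le D(v)$.

*The KL step.* Write $\ell=a(g'/g)(g-\sigma_0)(g+\sigma_0)$. We have $0<g'/g\le1$, with limit $1$ at $-\infty$, and $\ell'(\rho_*)>0$. It follows that
$$\ell(\rho)\ge cv\quad(v\ge0),\qquad c(1-e^v)\le-\ell(\rho)\le1\quad(v<0).$$
By A4, the point $v'=v-hd\,\ell(\rho)$ lies between $0$ and $v$. Using $e^{-u}\le1-u/2$ on $[0,1]$ when $v<0$, we obtain in both cases
$$D(v')\le(1-chd)D(v).$$

*The data step.* The remaining increment $J$ satisfies $|J|\le h\beta g'(\rho)\chi_k$, where $\chi_k=|A_{x_k}Z_k|$. Between $v'$ and $v'+J$, we have $|D'|\le e^{|J|}\max(1,e^{-v})$. Also $g'(\rho)\max(1,e^{-v})\le C$, because $g'(\rho)\le\min(1,e^\rho)$. Therefore
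$$D(v_{k+1})\le(1-chd)D(v_k)+Ch\beta\,\chi_ke^{C\chi_k}.$$

Given $x_k$, the vector $A_{x_k}Z_k$ is centered Gaussian with covariance at most $I_p$. Hence $\|\chi_ke^{C\chi_k}\|_{L^q}\le C_q$. Taking $L^q$ norms and summing the geometric series proves the lemma. ∎

### A.2 Proof of Theorem 2

We work on $[0,T]$. In this subsection, constants may also depend on $d$ and $T$.

**Basic estimates.** For $|f|,|f'|\le S$, we have $|V(\theta,z,f)|\le C(1+|\theta|+|z|)$, and
$$\begin{aligned}
|V(\theta,z,f)-V(\theta',z,f')|&\le C(1+|z|^2)|\theta-\theta'|+C(1+|z|)\|f-f'\|_{L^1(\pi)},\\
|\phi(\theta,z,x)-\phi(\theta',z,x)|&\le C(1+|z|)|\theta-\theta'|.
\end{aligned}\tag{9}$$
The growth bound also holds for the gradients in (2). Thus all the parameters below have moments of every order, bounded uniformly on $[0,T]$.

If $Z\sim\gamma$ and $\mathbf E|\Delta|^2\le C$, the Cauchy–Schwarz inequality gives, for all $R\ge0$,
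$$\mathbf E[(1+|Z|^2)|\Delta|]\le(1+R)\mathbf E|\Delta|+Ce^{-R/8}.$$
Choosing $R=8\log_+(1/\mathbf E|\Delta|)$ yields
$$\mathbf E[(1+|Z|^2)|\Delta|]\le C\omega(\mathbf E|\Delta|),\qquad \omega(u)=u\big(1+\log_+(1/u)\big).\tag{10}$$
The function $\omega$ is increasing, and $\int_0^1\mathrm du/\omega(u)=\infty$. By Osgood's lemma, a bounded nonnegative function satisfying $U(t)\le C\int_0^t\omega(U)$ is zero.

**Existence and uniqueness.** For two solutions, (9) and (10) give this inequality for $U(t)=\mathbf E|\bar\theta_t-\bar\theta_t'|$. This proves uniqueness.

For existence, replace $\bar\theta_t$ by $\bar\theta_{(t-1/j)_+}$ on both right-hand sides of (4). The delayed equation is solved successively on intervals of length $1/j$. The $L^1$ distance $U_{j,j'}$ between two such solutions satisfies
$$U_{j,j'}(t)\le C\int_0^t\omega\big(U_{j,j'}(u)+C/j+C/j'\big)\mathrm du.$$
By Fatou's and Osgood's lemmas, it tends to zero as $j,j'\to\infty$. The drifts are then Cauchy in $L^1(\mathrm dt\otimes\mathbf P)$, and the limit solves (4).

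**Consistency.** For $i\in I_j$, let $\tau_i(t)$ be the largest element of $h(j+n\mathbf Z)$ not exceeding $t$. Then
$$0\le t-\tau_i(t)<\delta.\tag{11}$$
At a finite rate, (3) says that $Z^i(t)$ is a stationary OU process evaluated at $\tau_i(t)$.

Let $\bar\theta^i$ be independent copies of the solution of (4), started at $\theta_0^i$. Put $\hat f_t=N^{-1}\sum_i\phi(\bar\theta_t^i,Z^i(t),\cdot)$. We claim that, under a suitable coupling and uniformly in $i$ and $x$,
$$\hat f_t(x)-\bar f_t(x)\to0,\qquad \bar\theta_t^i-\theta_0^i+\int_0^tV(\bar\theta_u^i,Z^i(u),\bar f_u)\,\mathrm du\to0\quad\text{in }L^2.\tag{12}$$

Suppose first that $\kappa<\infty$. Take independent stationary OU processes $\zeta^i$ of rate $1$, and set $z_t^i=\zeta^i_{\kappa t}$ and $Z^i(t)=\zeta^i_{\kappa_N\tau_i(t)}$. By (11), $Z^i(t)-z_t^i\to0$ in every $L^q$, uniformly in $i$ and $t\le T$. The derivatives of $V$ and $\phi$ in $z$ are bounded by $C(1+|\theta|)(1+|z|)$. Together with the variance bound for i.i.d. averages, this gives (12).

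Suppose now that $\kappa=\infty$. Then $\bar\theta^i$ is a function of $\theta_0^i$, and is independent of the noise. The summands of $\hat f_t$ are independent and bounded, with mean $\bar f_t$. This gives the first limit.

Given $\theta_0^i$, the second expression in (12) is the time integral of centered functions of $Z^i(u)$. For $|u-u'|>\delta$, the Hermite expansion bounds their covariance at times $u,u'$ by $Ce^{-\kappa_N(|u-u'|-\delta)}$. Dominated convergence gives the second limit.

**Convergence.** Replacing the gradients in (2) by their $\pi$-averages produces a martingale of $L^2$ norm $O(\sqrt h)$. Let $U_N(t)=\max_i\mathbf E|\theta^i(t)-\bar\theta_t^i|$. By (9), (10) and (12),
$$U_N(t)\le o(1)+C\int_0^t\omega(U_N(u))\,\mathrm du.$$
Hence $\limsup_NU_N(t)=0$. The empirical measure of the i.i.d. variables $\bar\theta_t^i$ converges to their law in expected $\mathsf W_1$ distance. Finally, $\mathbf E|f_{\boldsymbol w(t)}(x)-\hat f_t(x)|\le C\omega(U_N(t))$, and (12) completes the proof. ∎

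## Appendix B. Proof of Theorem 3

Since $|f_{\boldsymbol w}|\le S$, we may assume that $\delta\le1$ and $|\kappa\sigma_0^2-1|\le1/2$. Put
$$\mathcal E=\sqrt h+\delta+|\kappa\sigma_0^2-1|+\iota.$$
For a random $\boldsymbol u\in(\mathbf R^d)^N$, define
$$\|\boldsymbol u\|^2=\frac1N\sum_i\mathbf E|u^i|^2,\qquad \|\boldsymbol u\|_A^2=\sup_x\frac1N\sum_i\mathbf E|A_xu^i|^2\le\|\boldsymbol u\|^2.$$
A standard Gaussian vector has size at most $\sqrt p$ in the second seminorm. This is what makes the constants independent of $d$.

By A1 and A2, for $q\in\{1,2\}$, the remainder of the Taylor expansion of $F_i(\boldsymbol w+\boldsymbol u)$ to order $q-1$ is at most
$$C\int\Big(|A_xu^i|^q+\frac1N\sum_j|A_xu^j|^q\Big)\mathrm d\pi.\tag{13}$$
The bound with $q=1$ also holds for the linear term. In particular, $F$ is $C$-Lipschitz in the Euclidean norm, and
$$\|F(\boldsymbol w)-F(\boldsymbol w')\|\le C\|\boldsymbol w-\boldsymbol w'\|_A.\tag{14}$$

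### B.1 Contraction of the Langevin diffusion

We use the following consequence of Chewi et al. (2024, Theorem 3). Replace the square loss in (1) by a loss that is convex and Lipschitz in the prediction, with Lipschitz derivative. Suppose that $s(\cdot,x)$ is Lipschitz, uniformly in $x$. Then, for every $N\ge1$, the resulting measure satisfies a logarithmic Sobolev inequality whose constant depends only on $a$ and these three Lipschitz constants.

This applies to $\Pi^N$. Predictions lie in $[-S,S]$, so we may continue the square loss affinely outside that interval.

**Lemma 8.** *Let $Q_t$ be the semigroup of (5). For every $\nu$ with finite second moment and every $t\ge0$,*
$$\mathsf W_2(\nu Q_t,\Pi^N)\le Ce^{-ct}\,\mathsf W_2(\nu,\Pi^N).$$

*Proof.* For $t\le1$, use the synchronous coupling and the Lipschitz bound on the drift.

Next, let $\boldsymbol X$ solve (5) from $\boldsymbol w'$. The process $\boldsymbol X_t+(1-t)(\boldsymbol w-\boldsymbol w')$ starts at $\boldsymbol w$ and equals $\boldsymbol X_1$ at time $1$. It solves (5) with an additional drift bounded by $C|\boldsymbol w-\boldsymbol w'|$. Girsanov's theorem gives
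$$\mathrm{KL}(\delta_{\boldsymbol w'}Q_1\,|\,\delta_{\boldsymbol w}Q_1)\le C|\boldsymbol w-\boldsymbol w'|^2.$$
By joint convexity of the KL divergence and invariance of $\Pi^N$, we get $\mathrm{KL}(\nu Q_1|\Pi^N)\le C\,\mathsf W_2^2(\nu,\Pi^N)$.

After time $1$, the logarithmic Sobolev inequality gives exponential decay of the entropy. It also gives $\mathsf W_2^2(\cdot,\Pi^N)\le C\,\mathrm{KL}(\cdot|\Pi^N)$ (Otto and Villani, 2000). Combining these three bounds proves the lemma. ∎

### B.2 Comparison on a time window

Take independent two-sided Brownian motions $B^i$, and define
$$z_t^i=\sqrt{2\kappa}\int_{-\infty}^te^{-\kappa(t-u)}\mathrm dB_u^i,\qquad \zeta_t^i=\sqrt{2a}\int_{-\infty}^te^{-a(t-u)}\mathrm dB_u^i.$$
Realize (3) as $Z^i(t)=z^i_{\tau_i(t)}$, with $\tau_i$ as in (11), and put $\tilde\zeta_t^i=\zeta^i_{\tau_i(t)}$. Let $\mathcal G_t$ be generated by the initial parameters, all the data, and the Brownian increments up to time $t$.

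Each coordinate of the isotropic Gaussian vector $z_t^i-\zeta_t^i$ has variance
$$\frac{2(\sqrt\kappa-\sqrt a)^2}{\kappa+a}\le2(\kappa\sigma_0^2-1)^2.$$
Since $g$ is $1$-Lipschitz, Lemma 1 with $q=4$ now gives
$$\big\|\boldsymbol w(t)-\boldsymbol m(t)-\sigma_0\tilde{\boldsymbol\zeta}_t\big\|_A\le C(\mathcal E+e^{-ct}).\tag{15}$$

Define $\boldsymbol Y_k=\boldsymbol m_k+\sigma_0\boldsymbol\zeta_{kh}$. This vector is $\mathcal G_{kh}$-measurable.

**Lemma 9.** *Fix $T\ge1$ and $t_0=k_0h$. Let $\boldsymbol X$ solve (5), driven by the $B^i$, with $\boldsymbol X_{t_0}=\boldsymbol Y_{k_0}$. For $kh\in[t_0,t_0+T]$,*
$$\|\boldsymbol Y_k-\boldsymbol X_{kh}\|\le C_T(\mathcal E+e^{-ct_0}).$$

*Proof.* **Step 1: removing the Brownian motion.** Since $\sigma_0\sqrt{2a}=\sqrt2$, the process $\boldsymbol M=\boldsymbol X-\sigma_0\boldsymbol\zeta$ solves
$$\dot{\boldsymbol M}_t=-F(\boldsymbol M_t+\sigma_0\boldsymbol\zeta_t)-a\boldsymbol M_t,\qquad \boldsymbol M_{t_0}=\boldsymbol m_{k_0}.$$
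By Lemma 1 and $|F_i|\le2S^2$, we have $|M_t^i|+|\dot M_t^i|\le C$. Moreover, $\boldsymbol Y_k-\boldsymbol X_{kh}=\boldsymbol m_k-\boldsymbol M_{kh}$, and
$$\begin{aligned}
\boldsymbol m_k-\boldsymbol M_{kh}={}&-\boldsymbol R_k-a\int_{t_0}^{kh}(\boldsymbol m(u)-\boldsymbol M_u)\,\mathrm du\\
&-\int_{t_0}^{kh}\big[F(\boldsymbol w(u))-F(\boldsymbol M_u+\sigma_0\tilde{\boldsymbol\zeta}_u)\big]\mathrm du-\int_{t_0}^{kh}\boldsymbol\Gamma_u\,\mathrm du,
\end{aligned}\tag{16}$$
where
$$R_k^i=h\sum_{j=k_0}^{k-1}\big[r_j\nabla s(w_j^i,x_j)-F_i(\boldsymbol w_j)\big],\qquad \boldsymbol\Gamma_u=F(\boldsymbol M_u+\sigma_0\tilde{\boldsymbol\zeta}_u)-F(\boldsymbol M_u+\sigma_0\boldsymbol\zeta_u).$$

Given the initial parameters and all the noise, $R^i$ is a martingale in the data, with increments bounded by $Ch$. Hence $\|\boldsymbol R_k\|\le C\sqrt{Th}$.

**Step 2: the delayed noise.** By (11) and (14), $\|\boldsymbol\Gamma_u\|\le C\sqrt\delta$. We claim that, for $u\ge t_0+\delta$,
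$$\big\|\mathbf E[\boldsymbol\Gamma_u\,|\,\mathcal G_{u-\delta}]\big\|\le C\delta.\tag{17}$$

Replacing $\boldsymbol M_u$ by $\boldsymbol M_{u-\delta}$ in $\boldsymbol\Gamma_u$ costs $C\delta$. Each of the two terms then has the form $F(\boldsymbol X_{u-\delta}+\sigma_0\boldsymbol\Delta)$, where $\Delta^j=\zeta^j_{t_j}-\zeta^j_{u-\delta}$ for deterministic times $t_j\in[u-\delta,u]$. We have
$$\mathbf E[\Delta^j|\mathcal G_{u-\delta}]=(e^{-a(t_j-u+\delta)}-1)\zeta^j_{u-\delta}.$$
Consequently, for every $x$,
$$\big\|A_x\mathbf E[\Delta^j|\mathcal G_{u-\delta}]\big\|_{L^2}\le C\delta,\qquad \|A_x\Delta^j\|_{L^4}\le C\sqrt\delta.\tag{18}$$
Expand $F$ to first order at $\boldsymbol X_{u-\delta}$. By (13) and (18), the conditional expectation of each term is within $C\delta$ of $F(\boldsymbol X_{u-\delta})$. This proves (17).

The centered variables $\boldsymbol\Gamma_u-\mathbf E[\boldsymbol\Gamma_u|\mathcal G_{u-\delta}]$ are $\mathcal G_u$-measurable. They are therefore orthogonal at times more than $\delta$ apart, and their time integral has squared norm at most $2\delta T\cdot C\delta$. The initial interval $[t_0,t_0+\delta]$ contributes at most $C\delta$. With (17), this gives
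$$\Big\|\int_{t_0}^{kh}\boldsymbol\Gamma_u\,\mathrm du\Big\|\le C_T\,\delta.$$

**Step 3: conclusion.** Insert these bounds, (14) and (15) into (16). Since $|\dot M^i|\le C$, we obtain
$$\|\boldsymbol m_k-\boldsymbol M_{kh}\|\le C_T(\mathcal E+e^{-ct_0})+Ch\sum_{j=k_0}^{k-1}\|\boldsymbol m_j-\boldsymbol M_{jh}\|.$$
The discrete Gronwall lemma completes the proof. ∎

### B.3 End of the proof of Theorem 3

Put $U_k=N^{-1/2}\mathsf W_2(\mathrm{Law}(\boldsymbol Y_k),\Pi^N)$. By A3, the law of $\boldsymbol Y_0$ is within $S\sqrt N$ of $P_0^{\otimes N}$ in $\mathsf W_2$. By (1), $\mathrm{KL}(\Pi^N|P_0^{\otimes N})\le2S^2N$. Talagrand's Gaussian inequality thus gives $U_0\le C$.

In Lemma 9, the starting point is independent of the future Brownian increments. Lemmas 8 and 9 therefore give, for $jh\le T$,
$$U_{k+j}\le Ce^{-cjh}U_k+C_T(\mathcal E+e^{-ckh}).$$
Choose $T\ge2$ such that $Ce^{-c(T-1)}\le1/2$. Iterate with $j=\lfloor T/h\rfloor$, and apply the inequality once more for the remaining steps. After decreasing $c$, we obtain
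$$U_k\le C(\mathcal E+e^{-ckh})\qquad(k\ge0).$$
By the gluing lemma, we can construct $\boldsymbol w^*\sim\Pi^N$ on an extension of the probability space, with $\|\boldsymbol Y_k-\boldsymbol w^*\|=U_k$. Then $\|f_{\boldsymbol Y_k}(x)-f_{\boldsymbol w^*}(x)\|_{L^2}\le SU_k$ for every $x$.

It remains to compare $f_{\boldsymbol w_k}(x)$ with $f_{\boldsymbol Y_k}(x)$. If $kh<\delta\le1$, then (6) is trivial, so assume $k\ge n$. By (15), replacing $\boldsymbol w_k$ by $\boldsymbol m_k+\sigma_0\tilde{\boldsymbol\zeta}_{kh}$ costs $C(\mathcal E+e^{-ckh})$. Replacing $\boldsymbol m_k$ by $\boldsymbol m_{k-n}$ in both networks costs $C\delta$. We are left with
$$\frac1N\sum_i\Big[s\big(m_{k-n}^i+\sigma_0\tilde\zeta_{kh}^i,x\big)-s\big(m_{k-n}^i+\sigma_0\zeta_{kh}^i,x\big)\Big].$$

Given $\mathcal G_{kh-\delta}$, these summands are independent. By (18) and Taylor's formula, each has $L^2$ norm at most $C\sqrt\delta$, and its conditional mean has $L^2$ norm at most $C\delta$. Their average has $L^2$ norm at most $C(\delta+\sqrt{\delta/N})$. Since $\delta/N\le h$, this proves (6). ∎

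### B.4 Proof of Corollary 4

We first recall the standard description of the posterior (see Nitanda, 2024). On $L^2(\pi)$, the function
$$r\mapsto\frac12\|r\|^2+\langle r,y\rangle+\log\int e^{-\langle r,s(w,\cdot)\rangle}P_0(\mathrm dw)$$
is smooth and strongly convex. Let $r$ be its minimizer, and set $\nu_*\propto e^{-\langle r,s(w,\cdot)\rangle}P_0$. The first-order condition reads $r=f_*-y$. Expanding the square gives
$$\mathscr F(\nu)-\mathscr F(\nu_*)=\mathrm{KL}(\nu|\nu_*)+\tfrac12\|\langle s,\nu\rangle-f_*\|_{L^2(\pi)}^2,$$
so $\nu_*$ is the unique minimizer of (7). The same expansion gives
$$\Pi^N\propto\exp\Big(-\frac N2\|f_{\boldsymbol w}-f_*\|^2_{L^2(\pi)}\Big)\nu_*^{\otimes N}.$$
By Jensen's inequality, the normalizing constant is at least $e^{-S^2/2}$. Hence $\Pi^N\le C\nu_*^{\otimes N}$, and
$$\|f_{\boldsymbol w^*}(x)-f_*(x)\|_{L^2}\le CN^{-1/2}.$$

For the first assertion, take $b=N$, $\eta=1$ and $k=\lfloor Nt\rfloor$ in (6). Let $N\to\infty$, and apply Theorem 2. For the second, multiply (6) by $\sqrt N$. ∎

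## Appendix C. Proof of Proposition 5

Take $\psi(u)=\varepsilon(1-e^{-u^2})$ and $y=-\varepsilon$, where $\varepsilon\in(0,1]$ will be chosen at the end. Constants below depend only on $\sigma_0$.

The likelihood involves only the coordinates $w^i\cdot e_1$. The posterior mean at $e_2$ is therefore the prior mean $f^0(e_2)$.

Fix a neuron, and put $v_k=\rho_k-\rho_*$, $G_k=Z_k\cdot e_1$ and $G_k'=Z_k\cdot e_2$. We always have $r_k\in[\varepsilon,2\varepsilon]$ and $m_k\in\mathbf Re_1$. Lemma 1 with $\beta=2\varepsilon^2$ gives
$$|m_k|\le C\varepsilon^2,\qquad \|v_k\|_{L^q}\le C_q\varepsilon^2/d.$$

Set $\lambda=d\,\ell'(\rho_*)=2ad\,g'(\rho_*)^2$, so that $\lambda h\le1$ by A4. Also set
$$\varphi(u)=\frac{u\,\psi'(\sigma_0u)}{\varepsilon}=2\sigma_0u^2e^{-\sigma_0^2u^2}\ge0.$$
Since $\ell$ is smooth and Lipschitz, $|\ell(\rho_*+v)-\ell'(\rho_*)v|\le Cv^2$. Expanding the second line of (2) gives
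$$v_{k+1}=(1-\lambda h)v_k-h\varepsilon g'(\rho_*)\,r_k\varphi(G_k)+h\,O_{L^2}(\varepsilon^4).$$
Summing this recursion,
$$v_k=-\varepsilon g'(\rho_*)\,h\sum_{j<k}(1-\lambda h)^{k-1-j}r_j\varphi(G_j)+O_{L^2}(\varepsilon^4/d).\tag{19}$$
Since $w_k\cdot e_2=g(\rho_k)G_k'$, Taylor's formula also gives
$$\mathbf E\,s(w_k,e_2)-f^0(e_2)=\varepsilon g'(\rho_*)\,\mathbf E[v_k\varphi(G_k')]+O(\varepsilon^5/d^2).\tag{20}$$

Choose $c_1>0$ such that $\mathbf P(\varphi(G)\le c_1)\le1/4$ for $G\sim\mathcal N(0,1)$. Whatever the joint law of $G_j$ and $G_k'$, a union bound gives
$$\mathbf E[\varphi(G_j)\varphi(G_k')]\ge c_1^2/2.$$
Insert (19) into (20), and use $r_j\ge\varepsilon$. For $kh\ge1$,
$$\mathbf E\,s(w_k,e_2)-f^0(e_2)\le-c\,\varepsilon^3\,\frac{1-e^{-\lambda}}{\lambda}+\frac{C\varepsilon^5}d\le\frac{-c'\varepsilon^3+C\varepsilon^5}{d}.$$
Fix $\varepsilon$ small enough, and average over the neurons. ∎

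## Appendix D. Proof of Theorem 6

**Step 1: notation.** For $\kappa<\infty$, let $\mathcal H=L^2(\gamma;\mathbf R^d)$ and $\Phi_x(z)=\nabla s(\sigma_0z,x)$. Let $L=a+\kappa\mathsf N$, where $\mathsf N$ multiplies the Hermite component of degree $j$ by $j$. The transition semigroup of $z$ is $e^{-\kappa t\mathsf N}$.

For $\kappa=\infty$, take $\mathcal H=\mathbf R^d$ and $L=a$, and replace $\Phi_x$ by its $\gamma$-average. Elements of $\mathcal H$ are then constant functions of $z$.

In both cases, define $\mathsf B:L^2(\pi)\to\mathcal H$ by $\mathsf Be=\int e(x)\Phi_x\,\mathrm d\pi$. Then $\|\mathsf B\|\le S$ and $(\mathsf B^*u)(x)=\langle\Phi_x,u\rangle$.

The component of $\Phi_x$ of degree $j-1$ is $\sigma_0^{-1}\nabla_zs_j(\cdot,x)$. Gaussian integration by parts gives
$$\langle\nabla_zs_j(\cdot,x)\cdot\nabla_zs_j(\cdot,x'),\gamma\rangle=jK^{(j)}(x,x').$$
Hence
$$\langle\Phi_x,L^{-1}\Phi_{x'}\rangle=K_\kappa(x,x'),\qquad \mathsf B^*L^{-1}\mathsf B=K_\kappa.\tag{21}$$

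**Step 2: linearization.** Write $\bar\theta_t=(m_t,\rho_*+v_t)$, and put
$$e_t=\bar f_t-\bar y,\qquad R_t=\sup_{u\le t}\|e_u\|_{L^2(\pi)}.$$
In (4), we may replace $y$ by $\bar y(x)$. The equation for $m$ gives $|m_t|\le CR_t$.

For trained variances, the bounds on $\ell$ and $g'$ in Appendix A.1 give, for almost every $t$,
$$\frac{\mathrm d}{\mathrm dt}D(v_t)\le-cd\,D(v_t)+C\int|e_t(x)|\,|A_xz_t|\,\mathrm d\pi.$$
When $\kappa=\infty$, the last term is averaged over $z$. In all cases, $\|v_t\|_{L^q}\le C_q\iota R_t$.

Duhamel's formula and A1 now give
$$m_t=-\int_0^te^{-a(t-u)}(\mathsf Be_u)(z_u)\,\mathrm du+O_{L^2}(R_t^2).$$
Taylor's formula gives
$$\bar f_t(x)=f^0(x)+\mathbf E[\Phi_x(z_t)\cdot m_t]+O(R_t^2+\iota R_t).$$
Put $\Theta_t=-\int_0^te^{-(t-u)L}\mathsf Be_u\,\mathrm du$. Combining the last two displays yields
$$\bar f_t(x)=f^0(x)+\langle\Phi_x,\Theta_t\rangle+E_t(x),\qquad \sup_x|E_t(x)|\le C(R_t^2+\iota R_t).\tag{22}$$

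**Step 3: stability.** Let $Y=\bar y-f^0$. By (22), $e_t=-Y+\mathsf B^*\Theta_t+E_t$. The variation of constants formula for the bounded perturbation $\mathsf B\mathsf B^*$ of $L$ gives
$$\Theta_t=\int_0^te^{-(t-u)(L+\mathsf B\mathsf B^*)}\,\mathsf B(Y-E_u)\,\mathrm du.\tag{23}$$
The operator $L+\mathsf B\mathsf B^*$ is self-adjoint and bounded below by $a$, whatever $\kappa$. Thus, for some $C_1\ge1$,
$$R_t\le C_1(\varepsilon+R_t^2+\iota R_t).$$
The function $R$ is continuous and $R_0=\varepsilon$. If $\varepsilon+\iota$ is small enough, it follows that $R_t\le2C_1\varepsilon$ for all $t$.

Returning to (23), we find
$$\big\|\Theta_t-(L+\mathsf B\mathsf B^*)^{-1}\mathsf BY\big\|_{\mathcal H}\le C\varepsilon(e^{-at}+\varepsilon+\iota).$$
Finally,
$$(L+\mathsf B\mathsf B^*)^{-1}\mathsf B=L^{-1}\mathsf B\,(I+\mathsf B^*L^{-1}\mathsf B)^{-1}.$$
Together with (21) and (22), this proves the theorem. ∎
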